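\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\us}{u_{\mathrm{safe}}}
\newcommand{\un}{u_{\mathrm{nom}}}
\newcommand{\R}{\mathbb{R}}

\title{Inverse Safety Filtering by Projection: An Elementary Proof for Quadratic Barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A safety filter reveals information about an obstacle when it corrects an action. Nguyen, Li, Qu, and Tomlin showed that one correction determines the obstacle's center in closed form, provided the filter enforces a single quadratic barrier of known shape and decay rate and the constraint-relevant state is fully actuated. Their proof relies on the Karush--Kuhn--Tucker theorem for a nonconvex program. This paper proves the same formula and its global uniqueness, under the same assumptions, without calculus or optimization theory. We expand a square and discard a nonnegative term. This exhibits the filtered action as the foot of a perpendicular, from which the formula follows.
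\end{abstract}

\section{Introduction}

Control Barrier Function (CBF) safety filters \cite{ames} replace a nominal action by the nearest action that satisfies a safety condition. A teammate who sees both actions can try to locate the obstacle responsible for the change. Nguyen, Li, Qu, and Tomlin \cite{source} solve this problem for one quadratic barrier under full actuation. Their closed-form solution and its uniqueness \cite[Theorem IV.1 and Corollary IV.3]{source} underlie their numerical solver and their planner, and we take this to be their main theorem.

The filter is a nonconvex program, and the proof in \cite{source} starts from its Karush--Kuhn--Tucker (KKT) conditions. The answer, however, is only a point on a ray. This suggests a question: \emph{can the filter be inverted with Euclidean geometry alone?}

We show that it can. The key observation is that \emph{dropping the quadratic term from the constraint leaves a half-space of feasible actions that contains the filtered action.} The filtered action is therefore the orthogonal projection of the nominal action onto the boundary of that half-space. Orthogonality gives the direction of the obstacle, and lying on the boundary gives its distance.

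The contributions are:
\begin{enumerate}
\item A self-contained proof of the closed-form solution for a single quadratic barrier under full actuation. It uses no Lagrangian, derivative, or constraint qualification.
\item A formulation that also covers redundant actuators, so that global uniqueness needs no second argument.
\end{enumerate}
Section~\ref{sec:scope} explains how this result relates to the other theorems of \cite{source}.

\section{Related Work}

\subsection{Inferring constraints from optimal actions}

KKT conditions are a standard tool for learning constraints from demonstrations \cite{chou,papa}. Grover et al.\ \cite{grover} study parameter identification for robots controlled by CBF quadratic programs. The formula proved here is due to \cite{source}, which contains the only earlier proof we know. Our last step, selecting the positive root of a scalar quadratic, is also theirs. We simplify the route to that quadratic.

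\subsection{Half-spaces inside nonconvex feasible sets}

Linearizing a constraint $\phi\geq0$ with $\phi$ convex is a classical idea. Such constraints satisfy a constraint qualification of Arrow, Hurwicz, and Uzawa \cite{ahu}, and their linearization drives the convex--concave procedure \cite{lipp}. Our half-space is the convex feasible set of Liu, Lin, and Tomizuka \cite[Eq.\ (3.5)]{cfs}, who also use its boundary to show that a constraint is tight at a fixed point of their algorithm. Usevitch et al.\ \cite{usevitch} use related half-spaces to compute safe inputs for discrete-time CBFs. We apply the construction once, at the observed action, to solve the inverse problem. No result of these papers is assumed.

\section{Problem Formulation}

\subsection{The Safety Filter}

We use the setting of \cite{source}. Fix the current state of a control-affine system, and let $s_t\in\R^d$ be its constraint-relevant part. An action $u\in\R^m$ leads to
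\[
s_{t+1}(u)=a+B_su,
\]
where $a\in\R^d$ and $B_s\in\R^{d\times m}$ may depend on the current state. An obstacle centered at $\theta\in\R^d$ is described by
\[
h(s,\theta)=\|s-\theta\|_Q^2-r^2,
\]
where $Q\succ0$ is symmetric, $\|y\|_Q^2=y^\top Qy$, and $r>0$. For a decay rate $\gamma\in(0,1)$, the filtered action $\us$ is any solution of
\begin{equation}\label{eq:filter}
\begin{aligned}
\min_u\quad&\tfrac12\|u-\un\|^2\\
\text{s.t.}\quad&\phi(u):=h(s_{t+1}(u),\theta)-(1-\gamma)h(s_t,\theta)\geq0.
\end{aligned}
\end{equation}

\subsection{The Inference Problem}

An observer knows $s_t,a,B_s,Q,r,\gamma$, sees $\un$ and $\us$, and seeks $\theta$. We abbreviate $s_{t+1}=s_{t+1}(\us)$ and write
\[
\Delta u=\us-\un,\qquad e=s_t-s_{t+1}.
\]
Full actuation means $\operatorname{rank}B_s=d$. In that case
\[
W:=Q^{-1}(B_sB_s^\top)^{-1}B_s
\quad\text{satisfies}\quad WB_s^\top Q=I.
\]
For square $B_s$, this is the matrix $Q^{-1}(B_s^\top)^{-1}$ used in \cite{source}.

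\section{Inverting the Filter by Projection}

We first recall how to find the nearest point of a half-space. We then prove the formula and deduce uniqueness.

\subsection{The Foot of a Perpendicular}\label{sec:foot}

Suppose that $p$ belongs to $H=\{u:\sigma+n^\top(u-p)\geq0\}$ and is a point of $H$ nearest to some $q\neq p$. Then $p$ is the foot of the perpendicular from $q$ to the boundary of $H$:
\begin{equation}\label{eq:foot}
\sigma=0,\qquad p-q=\lambda n\quad\text{for some }\lambda>0.
\end{equation}
To check this, write $H=\{u:n^\top(u-q)\geq b\}$ with $b=n^\top(p-q)-\sigma$. Since $H$ contains $p$ but not $q$, we have $b>0$ and $n\neq0$. By Cauchy--Schwarz, $\|u-q\|\geq b/\|n\|$ on $H$, with equality exactly at $u=q+bn/\|n\|^2$. This point must be $p$, which gives \eqref{eq:foot}.

\subsection{Closed-Form Solution}

\begin{theorem}[Closed-Form Solution \cite{source}]\label{thm:main}
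Let $\us$ solve \eqref{eq:filter}, with $\operatorname{rank}B_s=d$ and $\Delta u\neq0$. Then $W\Delta u\neq0$. Set $\hat d=W\Delta u/\|W\Delta u\|$ and
\begin{gather*}
A=\gamma\,\hat d^\top Q\hat d,\qquad B=-2(1-\gamma)\,e^\top Q\hat d,\\
C=-(1-\gamma)\|e\|_Q^2-\gamma r^2.
\end{gather*}
The center of the obstacle is
\begin{equation}\label{eq:formula}
\theta=s_{t+1}-t^*\hat d,\qquad t^*=\frac{-B+\sqrt{B^2-4AC}}{2A}.
\end{equation}
\end{theorem}

\begin{proof}
Put $c=s_{t+1}-\theta$, so that $s_t-\theta=c+e$. Expanding the squares in $\phi$ gives, for every $v\in\R^m$,
\begin{equation}\label{eq:expand}
\phi(\us+v)=\sigma+n^\top v+\|B_sv\|_Q^2,
\end{equation}
where $n=2B_s^\top Qc$ and
\begin{equation}\label{eq:sigma}
\sigma=\gamma\|c\|_Q^2-2(1-\gamma)\,e^\top Qc+C.
\end{equation}
The last term of \eqref{eq:expand} is nonnegative, so every action in
\[
H=\{\us+v:\sigma+n^\top v\geq0\}
\]
is feasible. Since $\sigma=\phi(\us)\geq0$, the action $\us$ lies in $H$, and it is therefore a point of $H$ nearest to $\un$. By \eqref{eq:foot}, $\sigma=0$ and $\Delta u=\lambda n$ with $\lambda>0$.

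In particular $c\neq0$. Applying $W$ gives $W\Delta u=2\lambda c$, so $c=\tau\hat d$ with $\tau>0$. Now $\sigma=0$ reads $A\tau^2+B\tau+C=0$. Because $A>0>C$, the two roots have opposite signs, and $\tau$ is the larger root $t^*$.
\end{proof}

\textbf{Example:} Take $Q=B_s=I_2$, $a=s_t=0$, $r=1$, and $\gamma=\tfrac12$. Suppose that $\un=(5,1.5)$ is corrected to $\us=(3,3)$. Then $\hat d=(-0.8,0.6)$ and $(A,B,C)=(0.5,-0.6,-9.5)$. Hence $t^*=5$ and $\theta=(7,0)$.

\subsection{Uniqueness}

\begin{corollary}[Global Uniqueness \cite{source}]
If $\operatorname{rank}B_s=d$ and $\Delta u\neq0$, there is at most one $\theta\in\R^d$ for which $\us$ solves \eqref{eq:filter}.
\end{corollary}

\begin{proof}
Formula \eqref{eq:formula} expresses any such $\theta$ in terms of quantities known to the observer.
\end{proof}

\subsection{Comparison with the KKT Proof}

\textbf{Assumptions.} The statements in \cite{source} assume an active constraint, where we assume $\Delta u\neq0$. No case is lost. Their Theorem IV.1 needs $\Delta u\neq0$ to define $\hat d$. Their Corollary IV.3 assumes $\operatorname{rank}B_s=d$ and a positive multiplier in $\Delta u=\lambda n$. This also forces $\Delta u\neq0$, since $n=0$ would give $c=0$ and the infeasible value $\sigma=C<0$.

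Our proof also applies if $\us$ is only a local minimizer of \eqref{eq:filter}. It then minimizes a convex function locally on the convex set $H$, hence globally on $H$, and nothing more was used.

\textbf{Ingredients.} The proof in \cite{source} is short once the KKT conditions are granted, so the saving lies in what the proof depends on. That argument forms a Lagrangian, differentiates the barrier, and invokes the existence of multipliers for a nonconvex program. The last step needs a constraint qualification, which holds here but is left implicit. Uniqueness is then argued separately, using Descartes' rule. Above, the single fact \eqref{eq:foot} supplies the existence of $\lambda$, its sign, and the tightness of the constraint. The only inequality quoted is Cauchy--Schwarz.

\section{Scope of the Result}\label{sec:scope}

Three further theorems appear in \cite{source}. None was used above. We record what can be said about each.

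\subsection{Newton Convergence}

When a formation constraint is also active, \cite{source} seeks a zero $z=(\theta,\lambda,\nu)$ of
\[
F(z)=\begin{bmatrix}\Delta u-2\lambda B_s^\top Qc-2\nu B_s^\top f\\ \sigma\end{bmatrix}.
\]
Here $f$ is a known displacement between two agents, $c=s_{t+1}-\theta$, and $\sigma$ is given by \eqref{eq:sigma}. Newton's method is applied to
\[
\pi(z)=\nabla F(z)^\top F(z)+\mu(z-z_0),
\]
starting from the obstacle-only solution $z_0$. Theorem V.1 of \cite{source} asserts that $\pi(z_k)\to0$ under a lower bound on $\mu$. The initial multipliers are not written out there. If they too are taken from the obstacle-only solution, convergence is immediate.

\begin{corollary}[Obstacle-Only Initialization]
Let $B_s$ be invertible, $\Delta u\neq0$, and $\mu>0$. If
\[
z_0=\bigl(s_{t+1}-t^*\hat d,\ \|W\Delta u\|/(2t^*),\ 0\bigr),
\]
then the Newton iterates satisfy $z_k=z_0$ and $\pi(z_k)=0$ for all $k$.
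\end{corollary}

\begin{proof}
The two blocks of $F(z_0)$ are $\Delta u-B_s^\top QW\Delta u=0$ and $A(t^*)^2+Bt^*+C=0$. Thus $\pi(z_0)=0$ and $\nabla\pi(z_0)=\nabla F(z_0)^\top\nabla F(z_0)+\mu I\succ0$, so the Newton step is zero.
\end{proof}

We make no claim about other initializations, or about recovering the true obstacle when a formation constraint is active.

\subsection{General Barriers}

Theorem IV.2 of \cite{source} asserts local identifiability of a parameter in $\R^k$ when the multiplier is positive and both $B_s$ and $\nabla^2_{s\theta}h$ have rank at least $k$. This needs a further hypothesis.

In one dimension, take $h(s,\theta)=\theta s$ with $\theta>0$, and let $s_t=1$, $s_{t+1}(u)=1+u$, $\gamma=\tfrac12$, and $\un=-1$. Both ranks equal one, and the multiplier is $1/(2\theta)>0$. Yet $\us=-\tfrac12$ for every $\theta>0$. The quadratic case is unaffected.

\subsection{Round-Robin Safety}

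Theorem VI.2 of \cite{source} concerns planning. It also needs a further hypothesis, because a turn as demonstrator need not reveal an obstacle.

Take two planar single integrators starting at $(40,0)$ and $(40,1)$, each with running cost $\|u^i-(-10,0)\|^2$. Use formation distance $1$, slack $\tfrac12$, and $\gamma=0.9$. Place an obstacle of radius $1$, and hence inflated radius $2.5$, at the origin, known only to the first agent. That agent demonstrates at steps 1 and 3, when its nominal moves $30\leftarrow40$ and $10\leftarrow20$ along the axis satisfy the CBF condition. No action is corrected, so nothing is inferred. At step 4 it filters only against the public obstacles, of which there are none, and it moves to the origin.

\section{Conclusion}

We gave an elementary proof that, under full actuation, one nonzero correction by a single quadratic CBF constraint of known shape and decay rate determines the obstacle's center. Although the feasible set is nonconvex, it contains a half-space through the filtered action. Projecting onto that half-space yields both the formula of Nguyen, Li, Qu, and Tomlin and its uniqueness.

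\end{document}
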